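# Barrier-independent relative error bounds for the slow rates inferred by maximum caliber

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum caliber builds a Markov model from a stationary distribution and one kinetic average. Dixit and Dill derived a square-root master equation and the Smoluchowski equation as its limits, and proposed it for large systems with high barriers. We prove that, when the true dynamics is one of these two, the model gets the slow rates right in relative terms. The lag $t$ need only be below the local time scale divided by the logarithm of the number $n$ of degrees of freedom.

For a smooth density $e^{-\Phi}$ on a periodic box with $\|\nabla^2\Phi\|\le M$, constrain the mean squared displacement. If $tM\log 2n\le c$, every relaxation time is correct up to a factor $1+O(tM\log 2n)$ and an additive $O(t)$. The constants are universal, and no convexity is assumed.

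For $n$ spins with finite-body interactions of bounded total strength per spin, constrain the mean Hamming distance. If $t\log 2n\le c$, the whole Dirichlet form is correct up to a factor $1+O(t^2)$. This holds at any fixed temperature, with constants depending only on the alphabet and on the order and strength of the interactions.

## I. Introduction

We ask how far one can trust kinetics that have been inferred from populations. Take a stationary Markov process with $n$ interacting degrees of freedom, observed at intervals $dt$. Suppose we are told (a) its stationary distribution $p$, and (b) the average $\langle w\rangle$ of one measure of the size of a step. Dixit and Dill (2014) proposed to model the process by the chain of greatest path entropy consistent with these data, the maximum caliber (MaxCal) chain. Does this chain relax at the right rates?

The question matters most where direct simulation fails, as for barrier crossing in molecules, evolving sequences and spin glasses. Variants of the method are used to predict folding kinetics (Wan et al., 2016) and to choose reaction coordinates (Tiwary and Berne, 2016). Dixit and Dill found that, as $dt\to0$, the chain becomes a master equation with rates proportional to $\sqrt{p(y)/p(x)}$, whose continuum limit is the Smoluchowski equation.

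Two difficulties separate this limit from the applications. First, the expansion keeps only steps in which one degree of freedom moves, so it describes lags below $1/n$. Second, the interesting rates are exponentially small in the barrier height, so an error bound must be relative to be informative.

The MaxCal chain is also known as the Sinkhorn-normalized diffusion map (Marshall and Coifman, 2019) and as the same-marginal Schrödinger bridge. The closest earlier results concern a fixed density as the lag $t$ tends to zero. Wormell and Reich (2021) obtain an $O(t^2)$ eigenvalue error on the torus, with constants depending on the dimension, the box and a Sobolev norm of $\log p$. Agarwal et al. (2025) show that one step is within $o(t^2)$ of Langevin dynamics in relative entropy.

At fixed lag, Hessian bounds on the Lagrange multipliers are available under strong or asymptotic convexity (Chewi and Pooladian, 2023; Conforti, 2024). Spectral estimates without convexity are known for chains with explicit kernels (Bony et al., 2015; Chen et al., 2022; Capdeville et al., 2026; Andrieu and Power, 2026). The MaxCal kernel is defined only implicitly, and it must be controlled at transition states, which carry almost no probability.

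Here, we prove relative error bounds in two settings. Their constants do not involve the barriers, and the size of the system enters only through $\log n$.

### A. The two settings and the multipliers

In both settings $p=e^{-\Phi}$.

*The lattice.* States are words $x\in\mathbb Z_Q^n$, and $w$ is the Hamming distance. For $Q=2$ this is the Manhattan distance used by Dixit and Dill. Up to a constant, $\Phi=\sum_X\Phi_X$, where $\Phi_X$ depends only on the sites in $X$, and
$$|X|\le \ell,\qquad \max_i\sum_{X\ni i}\|\Phi_X\|_\infty\le J .$$
We do not assume that $J$ is small. Writing $y\sim x$ for words that differ at one site, put
$$\Delta f(x)=\sum_{y\sim x}\big(f(y)-f(x)\big),\qquad \mathcal Lf(x)=\sum_{y\sim x}\sqrt{\frac{p(y)}{p(x)}}\,\big(f(x)-f(y)\big).$$
We parametrize the multiplier $\gamma$ of $\langle w\rangle$ by $e^{-\gamma}=(1-e^{-Qt})/(1+(Q-1)e^{-Qt})$.

*The continuum.* States are points of a periodic box $\mathbb R^n/L\mathbb Z^n$ of any size. A step is an unwrapped displacement $z\in\mathbb R^n$, and $w=|z|^2$. The function $\Phi$ is smooth, and $-MI\le\nabla^2\Phi\le MI$ for some $M>0$. Here $\Delta$ is the Laplacian, $\mathcal L=-\Delta+\nabla\Phi\cdot\nabla$, and $\gamma=1/(4t)$.

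In each case $e^{-\gamma w}$ is proportional to the kernel of $e^{t\Delta}$. Maximizing the caliber gives the transition operator
$$P_tf=\frac{e^{t\Delta}(uf)}{e^{t\Delta}u},\qquad\text{where}\qquad u\,e^{t\Delta}u=p. \tag{1}$$
For every positive continuous right side, the second equation has a unique positive solution (Sinkhorn, 1964; Léonard, 2014). In the continuum $u$ is smooth, since $u=p/e^{t\Delta}u$.

The operator $P_t$ is self-adjoint on $L^2(p)$. It is positive definite, because $\langle f,P_tf\rangle=\int(e^{t\Delta/2}(uf))^2$. We write its nontrivial eigenvalues as $e^{-t\nu_k}$, with $0<\nu_1\le\nu_2\le\cdots$. The nonzero eigenvalues of $\mathcal L$ are $\lambda_1\le\lambda_2\le\cdots$.

## II. An illustration: Independent spins

Consider one spin with populations $p_\pm$. Its true rate is $\lambda=(p_+p_-)^{-1/2}$. By Eq. 1, the flux $j$ between its two states satisfies
$$j^2=\tanh^2t\,(p_+-j)(p_--j).$$
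Since $e^{-t\nu}=1-j/(p_+p_-)$, we get
$$2\sinh(t\nu/2)=\lambda\sinh t,\qquad \frac{\nu}{\lambda}=1-\frac{\lambda^2-4}{24}\,t^2+O(t^4).$$

For $n$ independent copies, $u$ is a product and the rates add. The relative error is therefore the same for every $n$, even though on the order of $nt$ spins flip in a step. We show next that this accuracy survives interactions, at the cost of a logarithm in the lag.

## III. The master equation and the Smoluchowski equation at finite lag

Inequalities between operators are meant as quadratic forms.

**Theorem 1 (lattice).** *There are $c,C>0$, depending only on $Q,\ell,J$, such that if $t\log 2n\le c$, then on $L^2(p)$*
$$e^{-Ct^2}\big(I-e^{-t\mathcal L}\big)\;\le\; I-P_t\;\le\; e^{Ct^2}\big(I-e^{-t\mathcal L}\big). \tag{2}$$
*In particular, $|\lambda_k/\nu_k-1|\le Ct^2$ whenever $t\lambda_k\le1$.*

The theorem covers ferromagnets and bounded-degree spin glasses with bounded couplings at any fixed temperature, where $\lambda_1$ can be exponentially small in $n$. By the Dirichlet principle, the capacity between any two sets of states also agrees with that of $e^{-t\mathcal L}$ within the factor $e^{\pm Ct^2}$. Section II shows that the order $t^2$ is optimal.

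The proof is in Appendix I. We show that $P_t$ is exactly the propagator of a time-dependent generator whose quadratic form is within $e^{\pm Ct^2}$ of that of $\mathcal L$.

In the continuum we need no locality of the interactions at all.

**Theorem 2 (continuum).** *There are universal constants $c,C>0$ such that if $tM\log 2n\le c$, then on functions of mean zero in $L^2(p)$*
$$(1-2tM)\,\mathcal L^{-1}-2tI\;\le\; t\,(I-P_t)^{-1}\;\le\;(1+CtM\log 2n)\,\mathcal L^{-1}+CtI. \tag{3}$$
*In particular, for every $k\ge1$,*
$$|\lambda_k/\nu_k-1|\le Ct\,(M\log 2n+\lambda_k).$$
*The left inequality in Eq. 3 needs only $\nabla^2\Phi\ge-MI$ and $2tM<1$.*

Eq. 3 also controls the integrated autocorrelation time of every observable. The eigenvalue statements in both theorems follow from the min–max principle. For Theorem 2 we also use $0\le(1-e^{-x})^{-1}-x^{-1}\le1$.

The proof is in Appendix II. We do not bound the Hessian of $\log u$ pointwise. Instead, we approximate $u$ by $O(\log n)$ steps of a scaling iteration. We then bound the error under *every* smooth positive distribution in terms of its Fisher information relative to $p$. This includes distributions concentrated at a transition state.

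In practice $t$ is not known and must be fitted to $\langle w\rangle$. Appendix III shows that the fit preserves these accuracies.

**Corollary 3.** *Suppose that the true process has generator $-D\mathcal L$ with $D$ unknown, and that $\tau=D\,dt$ satisfies the hypothesis on $t$ in Theorem 1 or 2, with a smaller $c$. Then some $t$ reproduces the true value of $\langle w\rangle$. For every such $t$, the ratio of the true rate $D\lambda_k$ to the predicted rate $t\nu_k/dt$ differs from 1 by at most*

- *$C\tau^2$ on the lattice, provided $\tau\lambda_k\le1/2$;*
- *$C\tau(M\log 2n+\lambda_k)$ in the continuum.*

For example, take overdamped motion in a smooth periodic potential $V$ at temperature $T$. Then $\Phi=V/T$ up to a constant and $D=T$, so $\tau M=dt\,\|\nabla^2V\|_\infty$ does not depend on $T$. Fix one lag with $dt\,\|\nabla^2V\|_\infty\log 2n\le c$ and let $T\to0$. Every metastable rate is then predicted with the exact Arrhenius exponent. Its prefactor has relative error $O(dt\,\|\nabla^2V\|_\infty\log 2n)$. No assumption on the critical points of $V$ is needed.

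## IV. Discussion and Summary

In the two settings above, MaxCal recovers the slow relaxation rates from the populations and one kinetic average. It does so at lags where many degrees of freedom move together, and for rates too small to observe in a trajectory.

Some restriction on the lag is necessary, and the choice of observable matters. Let $W$ be the periodized kernel $e^{-\gamma w}$. Any two rows of the MaxCal kernel are within a factor $(\max W/\min W)^2$ of each other. This bounds the predicted relaxation times independently of $\Phi$.

For squared displacement in a fixed box, the bound is $e^{O(1/(T\,dt))}$ steps. It falls below the Arrhenius time once $dt$ is large. For absolute displacement, with $\gamma$ of the diffusive order $(T\,dt)^{-1/2}$, the bound is $e^{O(1/\sqrt{T\,dt})}$. This is incompatible with the Arrhenius law at every fixed lag, which is why we constrain $|z|^2$ in the continuum.

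Our results concern reversible dynamics and exact populations. Other reversible dynamics, such as Glauber dynamics or diffusion with a variable coefficient, are covered only up to the factor by which their Dirichlet form differs from that of $\mathcal L$. Theorem 1 excludes the Sherrington–Kirkpatrick model, for which $J$ grows with $n$. Theorem 2 is uniform but of first order in $t$, whereas the bound of Wormell and Reich for a fixed density is of second order. We do not know whether the factor $\log 2n$ can be removed from either theorem.

## Appendix I: The lattice

Constants here depend only on $Q,\ell,J$. For $a\in\mathbb Z_Q\setminus\{0\}$, let $\mathsf T_{ia}f(x)=f(x+ae_i)$ and $\nabla_{ia}=\mathsf T_{ia}-I$. The functions $\psi_s=\log e^{s\Delta}u$, $0\le s\le t$, satisfy
$$\dot\psi_s=N(\psi_s):=\sum_{i,a}\big(e^{\nabla_{ia}\psi_s}-1\big),\qquad \psi_0+\psi_t=-\Phi. \tag{4}$$
For a function $f$, put
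$$f_i=\max_a\|\nabla_{ia}f\|_\infty,\qquad f_{ij}=\max_{a,b}\|\nabla_{ia}\nabla_{jb}f\|_\infty,\qquad [f]=\max_i\Big(f_i+\sum_jf_{ij}\Big).$$

### The multipliers are local

**Lemma 4.** *If $t\log 2n\le c$, then $[\Phi]\le C$ and $[\psi_s+\Phi/2]\le Ct$ for $0\le s\le t$.*

*Proof. Step 1: norms.* Expand $f$ in the characters of $\mathbb Z_Q^n$, and let $|k|$ be the number of nonzero entries of $k$. For $\sigma\ge0$ set
$$|f|_\sigma=\sum_ke^{\sigma|k|}|\hat f(k)|,\qquad |f|_{\sigma,j}=\sum_{k:\,k_j\ne0}e^{\sigma|k|}|\hat f(k)|,\qquad \|f\|_\sigma=\max_j|f|_{\sigma,j}.$$
Then $\|\Phi\|_2\le R:=(Qe^2)^\ell J$. The operator $\nabla_{ia}$ multiplies $\hat f(k)$ by a number of modulus at most 2, which vanishes if $k_i=0$. With $\operatorname{osc}f=\max f-\min f$, we have
$$\operatorname{osc}f\le2n\|f\|_0,\qquad [f]\le C\|f\|_{1/2},\qquad [f]\le3n\operatorname{osc}f. \tag{5}$$
For $0<\delta\le\sigma$, the bound $|k|e^{-\delta|k|}\le1/\delta$ gives
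$$|\nabla_{ia}f|_\sigma\le2\|f\|_\sigma,\qquad \sum_i|\nabla_{ia}f|_{\sigma-\delta,j}\le2\delta^{-1}\|f\|_\sigma .$$
Products satisfy $|fg|_\sigma\le|f|_\sigma|g|_\sigma$ and $|fg|_{\sigma,j}\le|f|_{\sigma,j}|g|_\sigma+|f|_\sigma|g|_{\sigma,j}$. Hence
$$\Big\|\sum_i\prod_{l=1}^r\nabla_{ia}f^{(l)}\Big\|_{\sigma-\delta}\le\frac{r2^r}{\delta}\prod_{l=1}^r\|f^{(l)}\|_\sigma .$$
Expanding the exponential in $N$ and telescoping each power gives
$$\|N(f)-N(g)\|_{\sigma-\delta}\le\frac{C_0}{\delta}\|f-g\|_\sigma\qquad\text{if }\|f\|_\sigma,\|g\|_\sigma\le R, \tag{6}$$
where $C_0=Q\sum_{r\ge1}r^22^rR^{r-1}/r!$.

*Step 2: an approximate solution.* We iterate Eq. 4 and stop after about $1/t$ steps, as in exponentially accurate averaging (Neishtadt, 1984). Let $m=\lfloor1/(C_0t)\rfloor$, $\psi^{-1}=0$, and
$$\psi_s^{j}=-\frac\Phi2+\frac12\int_0^t\operatorname{sgn}(s-s')\,N(\psi^{j-1}_{s'})\,ds',\qquad 0\le j\le m.$$
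Note that $\psi^0=-\Phi/2$. Eq. 6 with $\delta=1/m$ gives, by induction,
$$\sup_s\|\psi_s^j-\psi_s^{j-1}\|_{2-j/m}\le2^{-j-1}R,\qquad \sup_s\|\psi_s^j\|_{2-j/m}\le R.$$

Let $\tilde\psi=\psi^m$. Then $\tilde\psi_0+\tilde\psi_t=-\Phi$, and Eq. 6 gives $\|\tilde\psi_s+\Phi/2\|_{1/2}\le Ct$. The residual
$$r_s=\partial_s\tilde\psi_s-N(\tilde\psi_s)=N(\psi_s^{m-1})-N(\psi_s^m)$$
satisfies $\|r_s\|_0\le C2^{-m}$. Since $\partial_se^{\tilde\psi}=(\Delta+r_s)e^{\tilde\psi}$, the maximum principle and Eq. 5 give
$$\operatorname{osc}\big(\tilde\psi_s-\log e^{s\Delta}e^{\tilde\psi_0}\big)\le\epsilon:=Cn2^{-m}. \tag{7}$$
If $c$ is small, then $\epsilon\le1$ and $n^32^{-m}\le t$.

*Step 3: stability.* Let $F(f)=f+\log e^{t\Delta}e^f$. This map is a bijection, by the unique solvability of Eq. 1. Its derivative is $I+P$, where $P$ is the MaxCal matrix of the distribution $p'\propto e^{F(f)}$. Since $0\le P\le I$ on $L^2(p')$, the map $F$ is a diffeomorphism, and
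$$(I+P)^{-1}=\frac12\sum_{j\ge0}\Big(\frac{I-P}2\Big)^j .$$
In the supremum norm, the $j$-th power has norm at most 1, because $P$ is stochastic. Passing through $L^2(p')$ also bounds it by $2^{-j}(\min p')^{-1/2}$. Thus
$$\|(I+P)^{-1}\|_{\infty\to\infty}\le 2+\log(1/\min p').$$

After adding a constant to $\tilde\psi$, Eq. 7 gives $\|F(\tilde\psi_0)-F(\psi_0)\|_\infty\le\epsilon$. On the segment joining these two images, $\min p'\ge Q^{-n}e^{-2nJ-2}$. Integrating along it gives $\|\tilde\psi_0-\psi_0\|_\infty\le Cn\epsilon$.

The map $f\mapsto\log e^{s\Delta}e^f$ is 1-Lipschitz in the supremum norm. So Eq. 7 yields $\operatorname{osc}(\tilde\psi_s-\psi_s)\le Cn^22^{-m}$ for all $s$, and Eq. 5 completes the proof. ∎

### A frame in which the populations are at rest

Wormell and Reich (2021) obtained second-order accuracy by averaging out a periodic drift. We remove such a drift exactly. From here on in this appendix, inner products use counting measure. Put
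$$\omega_s=\tfrac12(\psi_s+\psi_{t-s}),\qquad \chi_s=\tfrac12(\psi_s-\psi_{t-s}).$$
Lemma 4 gives $[\omega_s]\le C$ and $[\chi_s]\le Ct$. Define the $s$-dependent matrices
$$K_i=\sum_a\big(e^{\nabla_{ia}\omega}-\mathsf T_{ia}\big),\qquad A_j=\sum_b\sinh(\nabla_{jb}\chi)\,\mathsf T_{jb},$$
$$S=\sum_{i,a}\cosh(\nabla_{ia}\chi)\big(e^{\nabla_{ia}\omega}-\mathsf T_{ia}\big),$$
and let $K=\sum_iK_i$ and $A=\sum_jA_j$. The $A_j$ are antisymmetric. The $K_i$ and $S$ are symmetric, with
$$\langle e^\omega f,K_ie^\omega f\rangle=\tfrac12\sum_{x,a}e^{\omega(x)+\omega(x+ae_i)}\big(\nabla_{ia}f(x)\big)^2. \tag{8}$$
The form of $S$ is the sum of these with extra factors $\cosh\nabla_{ia}\chi$. Therefore $K\le S\le(1+Ct^2)K$. Also $K(0)=p^{1/2}\mathcal Lp^{-1/2}$.

Eq. 4 gives
$$\dot\omega=\sum_jz_j,\quad z_j:=e^{-\omega}A_je^\omega,\qquad \dot\chi=\sum_{i,a}\big(e^{\nabla_{ia}\omega}\cosh\nabla_{ia}\chi-1\big).$$
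For any $f$, the vector $g_s=e^{-\chi_s}e^{s\Delta}(uf)$ therefore solves
$$\dot g=(A-S)g,\qquad g_0=\sqrt p\,f,\qquad g_t=\sqrt p\,P_tf.$$

Let $O_s$ be the orthogonal matrix solving $\dot O=AO$ with $O_0=I$. Because $A(t-s)=-A(s)$, uniqueness gives $O_{t-s}=O_s$, and so $O_t=I$. Hence $y_s=O_s^{\mathrm T}g_s$ has the same endpoints as $g_s$, and
$$\dot y=-B_sy,\qquad B_s=O_s^{\mathrm T}S(s)O_s .$$

**Lemma 5.** *With $\delta=Ct^2$, we have $e^{-\delta}K(0)\le B_s\le e^{\delta}K(0)$.*

*Proof.* We use a relative bound of the kind familiar for frustration-free Hamiltonians (Bravyi and Hastings, 2011). We have $\frac{d}{ds}(O^{\mathrm T}KO)=O^{\mathrm T}\big(\sum_{i,j}R_{ij}\big)O$, where
$$R_{ij}=\sum_ae^{\nabla_{ia}\omega}(\nabla_{ia}z_j)+K_iA_j-A_jK_i .$$
The first term acts by multiplication. Each $R_{ij}$ is symmetric. It annihilates $e^\omega$, because $K_ie^\omega=0$ and
$$K_i(z_je^\omega)=-e^\omega\sum_ae^{\nabla_{ia}\omega}\nabla_{ia}z_j.$$

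Write $s_{jb}=\sinh\nabla_{jb}\chi$. Then $z_j=\sum_bs_{jb}e^{\nabla_{jb}\omega}$ and
$$K_iA_j-A_jK_i=-\sum_{a,b}\Big(s_{jb}\,\big(\nabla_{jb}e^{\nabla_{ia}\omega}\big)\mathsf T_{jb}+(\nabla_{ia}s_{jb})\,\mathsf T_{ia}\mathsf T_{jb}\Big).$$
It follows that $\|R_{ij}\|\le C(\chi_{ij}+t\omega_{ij})$, including when $i=j$.

Fix all coordinates other than $i$ and $j$. The matrices $R_{ij}$ and $K_i+K_j$ both preserve the resulting block of at most $Q^2$ states. Both annihilate the restriction of $e^\omega$ to it. On the block $\omega$ has bounded oscillation. Eq. 8 thus gives $K_i+K_j\ge C^{-1}$ on the orthogonal complement of that restriction. Consequently
$$\pm R_{ij}\le C(\chi_{ij}+t\omega_{ij})(K_i+K_j).$$
Summing gives $\pm\sum_{i,j}R_{ij}\le CtK$. Grönwall's inequality over $[0,t]$ and the comparison of $S$ with $K$ prove the lemma. ∎

*Proof of Theorem 1.* Write $K_0=K(0)$, $g=\sqrt p\,f$ and $h_s=e^{-(t-s)K_0}g$. The two forms in Eq. 2 are
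$$E=\langle g,g-y_t\rangle,\qquad E'=\langle g,g-h_0\rangle.$$
Differentiating $\langle y_s,h_s\rangle$ gives
$$E'-E=\int_0^t\langle y_s,(K_0-B_s)h_s\rangle\,ds .$$
By Lemma 5, $B_s=K_0^{1/2}U_sK_0^{1/2}$ with $e^{-\delta}\le U_s\le e^\delta$. Since $\|U_s^{-1/2}-U_s^{1/2}\|\le2\sinh(\delta/2)$, the integrand is bounded in modulus by
$$2\sinh(\delta/2)\,\langle y_s,B_sy_s\rangle^{1/2}\langle h_s,K_0h_s\rangle^{1/2}.$$
Moreover,
$$\int_0^t\langle y_s,B_sy_s\rangle\,ds=\tfrac12\big(\|g\|^2-\|y_t\|^2\big)=E-\tfrac12\|g-y_t\|^2\le E,$$
and likewise $\int_0^t\langle h_s,K_0h_s\rangle\,ds\le E'$. Thus $|E-E'|\le2\sinh(\delta/2)\sqrt{EE'}$, which is equivalent to $e^{-\delta}E'\le E\le e^\delta E'$. ∎

## Appendix II: The continuum

Measure length in units of $\sqrt{2t}$, and put $\theta=2tM$. In these units $\|\nabla^2\Phi\|\le\theta$, and $\Lambda:=2t\mathcal L=-\Delta+\nabla\Phi\cdot\nabla$. With $H_s=e^{s\Delta/2}$, Eq. 1 reads $uH_1u=p$.

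We write $P=P_t$, and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. For functions the default measure is $p$. For random vectors, $\|\cdot\|$ is the root mean square. Densities on the box are taken with respect to normalized Lebesgue measure.

For a smooth positive periodic $a$, let $G_s^a(x)$ be the probability measure on $\mathbb R^n$ with density proportional to $a(y)e^{-|y-x|^2/2s}$. Differentiation gives
$$\nabla\log H_sa(x)=\int\nabla\log a\;dG_s^a(x),\qquad \operatorname{Cov}G_s^a(x)=sI+s^2\nabla^2\log H_sa(x). \tag{9}$$

We use the following standard facts. Let $\pi=e^{-U}$ be a probability density on $\mathbb R^n$ with $0<\sigma_-I\le\nabla^2U\le\sigma_+I$, and let $\pi'$ be another smooth positive probability density. Then
$$\sigma_+^{-1}I\le\operatorname{Cov}\pi\le\sigma_-^{-1}I,\qquad \operatorname{Var}_\pi f\le\sigma_-^{-1}\|\nabla f\|_\pi^2,\qquad W_2(\pi',\pi)\le\sigma_-^{-1}\|\nabla\log(\pi'/\pi)\|_{\pi'}. \tag{10}$$
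The first two statements come from the Cramér–Rao and Brascamp–Lieb inequalities. The third, for the Wasserstein distance $W_2$, combines the logarithmic Sobolev and Talagrand inequalities (Otto and Villani, 2000; Bakry et al., 2014).

Set
$$m=\lceil2\log 2n\rceil,\qquad \kappa=4m\theta,$$
and choose $c$ so that $\kappa\le1/100$. Throughout, $\mu$ is an arbitrary smooth positive probability density on the box, and
$$\mathcal I=\|\nabla\log(\mu/p)\|_\mu .$$

### An approximate multiplier

We use the symmetric scaling iteration (Knight et al., 2014):
$$u_0=1,\qquad r_k=\log\frac{p}{u_kH_1u_k},\qquad u_{k+1}=u_ke^{r_k/2}.$$

**Lemma 6.** *For $k\le m$ and $0\le s\le1$, the Hessians of $\log H_su_k$ and of $r_k$ have operator norm at most $\kappa$ everywhere.*

*Proof.* We use the covariance inequalities as in Chewi and Pooladian (2023). Let $\Gamma_k=I-\nabla^2\log u_k$. By Eq. 9,
$$\Gamma_{k+1}=\tfrac12\big(\Gamma_k+\operatorname{Cov}G_1^{u_k}+\nabla^2\Phi\big).$$
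If the spectrum of $\Gamma_k$ lies in $[l,1/l]$ everywhere, then so does that of the covariance, by Eq. 10. Induction gives this property with $l=1-k\theta/2$.

Thus the Hessian of $\log u_k$ has norm at most $m\theta$. Eqs. 9 and 10 then bound that of $\log H_su_k$ by $2m\theta$. The Hessian of $r_k$ is bounded by $\theta+3m\theta\le\kappa$. ∎

**Lemma 7.** $\|\nabla r_m\|_\mu\le\mathcal I+\sqrt\theta$.

*Proof.* Fix $k<m$. Put $b=u_{k+1}$, $a=\mu/H_1b$, and $\eta=\nabla\log(b/u_k)=\frac12\nabla r_k$. Since $r_{k+1}=\frac12r_k-\log(H_1b/H_1u_k)$, Eq. 9 gives
$$\nabla r_{k+1}(x)=\eta(x)-\int\eta\,dG_1^b(x)-\int\nabla\log u_k\;d\big(G_1^b(x)-G_1^{u_k}(x)\big).$$
The field $\nabla\log u_k$ is $\kappa$-Lipschitz. By Eq. 10, the last term has length at most $2\kappa\|\eta\|_{G_1^b(x)}$.

Draw $Z$ from the probability density $H_{1/2}a\cdot H_{1/2}b$ on the box. Given $Z$, draw $X\sim G^a_{1/2}(Z)$ and $Y\sim G^b_{1/2}(Z)$ independently. Modulo the periods, $X$ has law $\mu$, and $Y$ given $X$ has law $G_1^b(X)$. Hence
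$$\|\nabla r_{k+1}\|_\mu\le\|\eta(X)-\eta(Y)\|+2\kappa\|\eta(Y)\|. \tag{11}$$

Given $Z$, couple $X$ optimally to $X'\sim G^b_{1/2}(Z)$, independently of $Y$. Since $\log(a/b)=\log(\mu/p)+r_{k+1}$, Eq. 10 gives
$$\|X-X'\|\le\|\nabla\log(a/b)\|_\mu\le d:=\mathcal I+\|\nabla r_{k+1}\|_\mu .$$
Given $Z$, the variables $X'$ and $Y$ are independent and identically distributed. Therefore $\mathbb E\,\eta(X')\cdot\eta(Y)\ge0$, and
$$\|\eta(X')-\eta(Y)\|\le\sqrt2\,\|\eta(Y)\|,\qquad \|\eta(Y)\|=\|\eta(X')\|\le\tfrac12\|\nabla r_k\|_\mu+\kappa d.$$
Inserting these bounds in Eq. 11 gives $\|\nabla r_{k+1}\|_\mu\le0.72\,\|\nabla r_k\|_\mu+0.03\,d$. It follows that
$$\|\nabla r_{k+1}\|_\mu\le\tfrac34\|\nabla r_k\|_\mu+\tfrac14\mathcal I .$$

Finally, $r_0=-\Phi$. Integration by parts gives
$$\|\nabla\Phi\|_\mu^2=\int\big(\nabla\Phi\cdot\nabla\log(\mu/p)+\Delta\Phi\big)\mu\le\mathcal I\|\nabla\Phi\|_\mu+n\theta,$$
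so $\|\nabla r_0\|_\mu\le\mathcal I+\sqrt{n\theta}$. The lemma follows because $(3/4)^m\le n^{-1/2}$. ∎

### The true multiplier is close to the approximate one

Write $\tilde u=u_m$, $r=r_m$, and $e_s=\log(H_su/H_s\tilde u)$. The equation $uH_1u=p$ says that
$$e_0+e_1=r. \tag{12}$$

**Lemma 8.** $\|\nabla e_1\|_\mu\le C(\mathcal I+\sqrt\theta)$.

*Proof.* Put $\varepsilon=2\mathcal I+\sqrt\theta$. By Lemma 7, both $\|\nabla r\|_\mu$ and $\|\nabla\log(\mu/p)+\nabla r\|_\mu$ are at most $\varepsilon$.

*Step 1: interpolations starting at $\mu$.* For a smooth positive $b$, put $a=\mu/H_1b$ and $\mu_s=H_sa\cdot H_{1-s}b$. These are probability densities with $\mu_0=\mu$. Define
$$\alpha_s=\log\frac{H_sa}{H_s\tilde u},\qquad \beta_s=\log\frac{H_{1-s}b}{H_{1-s}\tilde u},\qquad \mathsf a(s)=\|\nabla\alpha_s\|^2_{\mu_s},\qquad \mathsf b(s)=\|\nabla\beta_s\|_{\mu_s}^2 .$$
Since $\alpha_0+\beta_0=\log(\mu/p)+r$,
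$$\sqrt{\mathsf a(0)}\le\varepsilon+\sqrt{\mathsf b(0)}. \tag{13}$$

Let $\mathcal D=\partial_s-\frac12\Delta-\nabla\log H_sa\cdot\nabla$. Integration by parts gives $\frac d{ds}\int F_s\mu_s=\int(\mathcal DF_s)\mu_s$ for any smooth $F_s$. The logarithm $\psi$ of any positive solution of the heat equation satisfies $\partial_s\psi=\frac12\Delta\psi+\frac12|\nabla\psi|^2$. From this we compute
$$\mathcal De_s=\tfrac12|\nabla e_s-\nabla\alpha_s|^2-\tfrac12|\nabla\alpha_s|^2,$$
$$\mathcal D|\nabla\alpha_s|^2=2\,\nabla\alpha_s\cdot(\nabla^2\log H_s\tilde u)\nabla\alpha_s-|\nabla^2\alpha_s|^2 .$$
The second identity is the usual Bochner calculation along an entropic interpolation (compare Conforti, 2019). It involves the Hessian of the approximate multiplier only.

Exchanging $a$ with $b$ and $s$ with $1-s$ gives the corresponding identities for $\beta$. Using Lemma 6, we obtain
$$\mathsf a(s)\le e^{2\kappa}\mathsf a(0),\qquad \mathsf b(0)\le e^{2\kappa}\mathsf b(s), \tag{14}$$
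$$\frac d{ds}\int e_s\mu_s\ge-\frac{\mathsf a(s)}2,\qquad \frac d{ds}\int e_{1-s}\mu_s\le\frac{\mathsf b(s)}2. \tag{15}$$
The last inequality is an equality when $b=u$, because then $\beta_s=e_{1-s}$. The two integrals in Eq. 15 agree at $s=1/2$. Integrating from there to the endpoints gives
$$\int(e_0-e_1)\mu_0\le\frac12\int_0^{1/2}(\mathsf a+\mathsf b)\,ds,\qquad \int(e_0-e_1)\mu_1\le\frac12\int_{1/2}^1(\mathsf a+\mathsf b)\,ds. \tag{16}$$

*Step 2: the choice $b=\tilde u$.* Here $\mathsf b=0$. Eqs. 13, 14 and 16 give
$$\int(e_0-e_1)\mu\le\varepsilon^2. \tag{17}$$

*Step 3: the choice $b=u$.* We keep this choice for the rest of the proof. Let $B^2=\int_0^1\mathsf b\,ds$. Eqs. 13 and 14 give
$$\|\nabla e_1\|_\mu=\sqrt{\mathsf b(0)}\le e^\kappa B,\qquad \sqrt{\mathsf a(s)}\le e^{2\kappa}(\varepsilon+B).$$
The equality in Eq. 15 gives $B^2=2\int e_0\mu_1-2\int e_1\mu_0$. By Eq. 12, this is
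$$B^2=\int r(\mu_1-\mu_0)+\int(e_0-e_1)\mu_0+\int(e_0-e_1)\mu_1 .$$
Bound the middle term by Eq. 17 and the last by Eq. 16. This yields
$$\tfrac12B^2\le\int r(\mu_1-\mu_0)+\varepsilon^2+\tfrac14e^{4\kappa}(\varepsilon+B)^2. \tag{18}$$

*Step 4: the residual term.* The densities $\mu_s$ obey the continuity equation with velocity
$$V_s=\tfrac12\nabla\log\frac{H_{1-s}b}{H_sa}=\tilde V_s+\tfrac12\nabla(\beta_s-\alpha_s),\qquad \tilde V_s=\tfrac12\nabla\log\frac{H_{1-s}\tilde u}{H_s\tilde u}.$$
The field $\tilde V_s$ is $\kappa$-Lipschitz and satisfies $\tilde V_{1-s}=-\tilde V_s$. Its flow therefore returns every point to its start at time 1.

Let $X_s$ follow $V_s$ from $X_0\sim\mu$, so that $X_s\sim\mu_s$. Comparing the two flows by Grönwall's inequality gives
$$\|X_1-X_0\|\le\tfrac12e^\kappa\int_0^1\big(\sqrt{\mathsf a}+\sqrt{\mathsf b}\big)\,ds\le2(\varepsilon+B).$$
Taylor's formula and Lemma 6 now give
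$$\int r(\mu_1-\mu_0)\le2\varepsilon(\varepsilon+B)+2\kappa(\varepsilon+B)^2.$$
Since $\kappa\le1/100$, Eq. 18 becomes
$$0.5\,B^2\le0.3\,(\varepsilon+B)^2+3\varepsilon(\varepsilon+B).$$
This forces $B\le19\varepsilon$, which proves the lemma. ∎

### The upper bound on relaxation times

Let $\varphi$ be smooth and periodic, and put $\xi=\nabla\varphi$. Apply Lemma 8 with $\mu\propto(|\xi|^2+\delta)p$ and let $\delta\to0$. Since $|\nabla|\xi|^2|^2\le4|\xi|^2|\nabla^2\varphi|^2$, we get
$$\int|\nabla e_1|^2|\xi|^2p\le C\big(\|\nabla^2\varphi\|^2+\theta\|\xi\|^2\big). \tag{19}$$
Here $\nabla^2\varphi$ carries the Hilbert–Schmidt norm. The integrated Bochner identity gives
$$\|\nabla^2\varphi\|^2=\|\Lambda\varphi\|^2-\int\xi\cdot(\nabla^2\Phi)\xi\,p\le\|\Lambda\varphi\|^2+\theta\|\xi\|^2. \tag{20}$$
Integrating by parts, and then using Cauchy–Schwarz with Eqs. 19 and 20, we find
$$\int\xi\cdot(\nabla^2e_1)\xi\,p=\int\Big((\nabla e_1\cdot\xi)\Lambda\varphi-\nabla e_1\cdot(\nabla^2\varphi)\xi\Big)p\le C\big(\|\Lambda\varphi\|^2+\theta\|\xi\|^2\big).$$

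The covariance of one MaxCal step from $x$ is
$$\Sigma(x)=\operatorname{Cov}G_1^u(x)=I+\nabla^2\log H_1\tilde u+\nabla^2e_1.$$
By Lemma 6 and the preceding estimate,
$$\int\xi\cdot\Sigma\xi\,p\le(1+C\kappa)\langle\varphi,\Lambda\varphi\rangle+C\|\Lambda\varphi\|^2. \tag{21}$$

We finish with a Cramér–Rao argument. It is similar to that of Andrieu and Power (2026), with Eq. 21 in place of their pointwise bound on the score. For $Y\sim G_1^u(x)$ we have $\nabla Pf(x)=\operatorname{Cov}(f(Y),Y)$. The $p$-average of $\operatorname{Var}f(Y)$ is $\langle f,(I-P^2)f\rangle$. Hence
$$\langle Pf,\Lambda\varphi\rangle^2=\Big(\int\nabla Pf\cdot\xi\,p\Big)^2\le\langle f,(I-P^2)f\rangle\int\xi\cdot\Sigma\xi\,p .$$

Since $P$ has a positive continuous kernel, $I-P^2$ is invertible on functions of mean zero. For a smooth $h$ of mean zero, take $\varphi=\Lambda^{-1}h$ and $f=(I-P^2)^{-1}Ph$. Then
$$\langle h,P^2(I-P^2)^{-1}h\rangle\le(1+C\kappa)\langle h,\Lambda^{-1}h\rangle+C\|h\|^2 .$$
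This extends to all $h$ of mean zero by density. Finally,
$$\tfrac12(I-P)^{-1}\le(I-P^2)^{-1}=I+P^2(I-P^2)^{-1}.$$
Multiplying by $2t$ gives the right inequality of Eq. 3.

### The lower bound on relaxation times

This part uses only $\nabla^2\Phi\ge-\theta I$ with $\theta<1$. Let $(X,Y)$ be one stationary MaxCal step, and let $N$ be an independent standard Gaussian vector. For a real trigonometric polynomial $g$, put $f=H_1g$.

Define $\zeta$ by $H_{1/2}\zeta=f\,H_1u$. The Fourier coefficients of the right side decay like $e^{-|k|^2/2+O(|k|)}$, so $\zeta$ exists and is smooth. We claim that
$$\int\zeta^2=\mathbb E\,g(X+N)g(Y+N). \tag{22}$$
This is a periodic form of the isometry of Newman and Shapiro (1966).

To verify it, write each side as a sum of terms $\hat g_k\hat g_{k'}\hat u_l\hat u_{l'}$ over wave vectors with $k+k'+l+l'=0$. The weights on the left and on the right are respectively
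$$e^{(|k+l|^2-|k|^2-|k'|^2-|l|^2-|l'|^2)/2}\qquad\text{and}\qquad e^{-(|k+k'|^2+|k+l'|^2)/2}.$$
They agree, because four vectors with sum zero satisfy
$$|k+l|^2+|k+k'|^2+|k+l'|^2=|k|^2+|k'|^2+|l|^2+|l'|^2.$$

Now $\|f\|^2=\int\zeta\,H_{1/2}(uf)$, so $2\|f\|^2\le\int\zeta^2+\langle f,Pf\rangle$. Also $\langle f,Pf\rangle=\mathbb Ef(X)f(Y)$. Writing $\operatorname{Cov}_N$ for covariance over $N$ alone, Eq. 22 and Cauchy–Schwarz give
$$2\langle f,(I-P)f\rangle\le\mathbb E\operatorname{Cov}_N\big(g(X+N),g(Y+N)\big)\le\mathbb E\,g(X+N)^2-\|f\|^2. \tag{23}$$
By continuity, Eq. 23 holds for all $g\in L^2$.

For $\phi\in L^2$, take $g(z)=\mathbb E[\phi(X)\mid X+N=z]$ and write $R\phi=H_1g$. This $R$ is the proximal sampler (see Chen et al., 2022). It is self-adjoint, has a positive continuous kernel, and satisfies $\mathbb E\,g(X+N)^2=\langle\phi,R\phi\rangle$. The conditional law of $X$ is $G_1^p(z)$ modulo the periods. So Eq. 10 gives
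$$\langle\phi,(I-R)\phi\rangle=\mathbb E\operatorname{Var}\big(\phi(X)\mid X+N\big)\le(1-\theta)^{-1}\langle\phi,\Lambda\phi\rangle .$$
Thus $(I-R)^{-1}\ge(1-\theta)\Lambda^{-1}$ on functions of mean zero.

Given $h$ of mean zero, choose $\phi=(I-R)^{-1}h$, so that $f=R\phi=\phi-h$. The right side of Eq. 23 then equals $\langle h,f\rangle$. Therefore
$$\tfrac12\langle h,(I-P)^{-1}h\rangle\ge2\langle h,f\rangle-2\langle f,(I-P)f\rangle\ge\langle h,f\rangle\ge(1-\theta)\langle h,\Lambda^{-1}h\rangle-\|h\|^2 .$$
Multiplying by $2t$ gives the left inequality of Eq. 3. This completes the proof of Theorem 2. ∎

## Appendix III: Fitting the time scale

Let $w(t)$ be the mean of the observable for the MaxCal chain, and let $w_*(t)$ be its mean for the dynamics $e^{-t\mathcal L}$. Comparing the maximizers at two values of $\gamma$ shows that $w(t)$ is nondecreasing. It is continuous by the implicit function theorem, since the linearization $I+P_t$ of Eq. 1 is invertible. It therefore suffices to bracket $w_*(\tau)$ strictly between two values of $w$.

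*The lattice.* Let $f_{ia}$ be the indicator of $\{x_i=a\}$, for $a\in\mathbb Z_Q$. For a chain $P$ reversible with respect to $p$, the mean Hamming distance is $\sum_{i,a}\langle f_{ia},(I-P)f_{ia}\rangle$. Theorem 1 thus gives $|\log(w(t)/w_*(t))|\le Ct^2$.

All jump rates lie in $[e^{-J},e^J]$. Hence $w_*'(0)\ge n/C$ and
$$0\le-w_*''\le\sum_{i,a}\|\mathcal Lf_{ia}\|^2\le Cn.$$
It follows that $d\log w_*/d\log t\ge1/2$ for $t$ below a constant. For a large enough $C'$, the values $w(\tau e^{\pm C'\tau^2})$ then bracket $w_*(\tau)$. So a fitted $t$ exists, and every fitted $t$ satisfies $|t/\tau-1|\le C\tau^2$.

*The continuum.* We show that both $w(t)$ and $w_*(t)$ lie in the interval
$$\big[\,2nt(1-tM/2),\ 2nt\,\big]. \tag{24}$$
Both bounds use $\int|\nabla\Phi|^2p=\int\Delta\Phi\,p\le nM$.

With $v=e^{t\Delta}u$, differentiating the Gaussian kernel gives
$$w(t)=2nt-4t^2\int\nabla u\cdot\nabla v.$$
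The integral is nonnegative, because $e^{t\Delta}$ is positive definite. It also equals $\int\nabla\log u\cdot\nabla\log v\;p$. Since $\log u+\log v=-\Phi$, it is at most $\frac14\int|\nabla\Phi|^2p\le nM/4$.

For the stationary diffusion, let $Z$ be the displacement over time $t$, and let $F=\int_0^t\nabla\Phi(X_s)\,ds$. Then $Z+F$ is the Brownian increment, with mean square $2nt$. Time reversal changes the sign of $Z$ and preserves $F$, so $\mathbb E\,Z\cdot F=0$. Hence
$$w_*(t)=2nt-\mathbb E|F|^2,\qquad \mathbb E|F|^2\le t^2nM.$$

For $\tau M\le1/4$, Eq. 24 gives
$$w\big(\tau(1-\tau M)\big)<w_*(\tau)<w\big(\tau(1+\tau M)\big).$$
So a fitted $t$ exists, and every fitted $t$ satisfies $|t/\tau-1|\le\tau M$.

In both settings, the ratio of the true rate to the predicted rate is $(\tau/t)(\lambda_k/\nu_k)$. Corollary 3 now follows from Theorems 1 and 2. ∎
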